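# The exact moderate deviation range of the quantile correlation statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far into the tail the chi-square calibration of the quantile correlation statistic remains valid. The statistic selects predictors in high dimensional data, and its calibration was previously justified for thresholds and grid sizes of order $\log n$. For equally spaced quantile grids of comparable sizes, with at least three slices each and $d$ degrees of freedom, we show that the relative error vanishes uniformly up to the threshold $d+y$ if and only if $d=o(n^2)$ and $y=o\{(nd)^{1/3}\}$. Tables with far more cells than observations are included. For growing grids we obtain the correction factor $\exp\{y^3/(12nd)\}$, and when $d=o(n^{1/2})$ we find the exact constant at which it breaks down. As a consequence, the false discovery rate can be controlled with up to $\exp\{o(n^{1/2})\}$ predictors.

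**Keywords:** Quantile correlation; Moderate deviation; Sparse contingency table; False discovery rate.

## 1 Introduction

In genomics, finance and imaging, the number $p$ of candidate predictors often far exceeds the sample size $n$. Marginal screening reduces the dimension by ranking the predictors, with a working model (Fan and Lv, 2008) or without one (Li *et al.*, 2012). To attach an error rate to the selected set, one may test each predictor for independence of the response and apply the procedure of Benjamini and Hochberg (1995). This requires a null approximation with small *relative* error at probabilities of order $1/p$.

Tang *et al.* (2022) used the quantile correlation (QC) statistic $\tau_k$ for this purpose. It is Pearson's statistic for a table cut at the sample quantiles of the $k$th predictor and of the response. Their Theorem 1 compares its null tail with the chi-square tail for thresholds $t=O(\log n)$ and $D=O(\log n)$ slices, which serves for $p$ polynomial in $n$. Their argument builds on Xie and Li (2018), from whom they quote the range $t=o(n^{1/3}D^{-4})$ for a version with known population quantiles.

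Related results are available in other models. Fang *et al.* (2023) reached $t=o(n^{1/3})$ for quadratic forms of independent sums in fixed dimension. For multinomial samples with a growing number $N$ of cells, Kallenberg (1985) and Yu and Miao (2025) gave logarithmic tail asymptotics. Mirakhmedov (2022) obtained normal approximations with vanishing relative error. With equiprobable cells, his range is $o(N^{1/6})$ standard deviations when $N=O(n)$, and $o(n^{2/3}N^{-1/2})$ when $n\ll N\ll n^{4/3}$. Sample quantiles fix both margins of the table, so these results do not cover $\tau_k$. Liu *et al.* (2026) treated double index permutation statistics in which the largest possible contribution of one observation is small. For the standardized $\tau_k$ on a square grid, that contribution is of order one.

In this paper, we determine the exact range for $\tau_k$. It is $o(n^{1/3}N^{-1/6})$ standard deviations for every $N=o(n^2)$. This agrees with the multinomial range above when $N\asymp n$, and is of larger order when $N/n$ tends to zero or infinity. We also describe what happens at the boundary of the range, both to the tail and to the false discovery rate (FDR).

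Several of the ideas we use have earlier sources. The competition between many small contributions and one large contribution goes back to Nagaev (1969). Gupta and Price (2022) moderated heavy cells before taking moment generating functions in uniformity testing. We also use switchings (McKay, 1985), a variance bound in the manner of Chatterjee (2007), and a differential equation for a characteristic function as in Tikhomirov (1980).

Section 2 describes the statistic and the selection procedure. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodologies

### 2.1 The test statistic and its null distribution

We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. Let $\mathbb H_0$ be the set of $k$ for which $X_k$ is independent of $Y$. Take grids $0=\gamma_0<\cdots<\gamma_{D_1}=1$ and $0=\gamma'_0<\cdots<\gamma'_{D_2}=1$, with $D_1,D_2\ge2$ and spacings $\nu_i$ and $\nu'_j$. The grids may depend on $n$.

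The sample $\gamma$-quantile separates the $\lfloor n\gamma\rfloor$ smallest observations from the others. Let $T_{ij}$ count the observations in the $i$th slice of $X_k$ and the $j$th slice of $Y$. The QC statistic is
$$
\tau_k=\sum_{i=1}^{D_1}\sum_{j=1}^{D_2}\frac{(T_{ij}-n\nu_i\nu'_j)^2}{n\nu_i\nu'_j}.
$$
For continuous variables the margins are the constants $r_i=\lfloor n\gamma_i\rfloor-\lfloor n\gamma_{i-1}\rfloor$ and $r'_j=\lfloor n\gamma'_j\rfloor-\lfloor n\gamma'_{j-1}\rfloor$. If $k\in\mathbb H_0$, the two rankings are matched by a uniform random permutation. Hence, on tables with these margins,
$$
\Pr(T)\propto\prod_{i,j}\frac1{T_{ij}!}.\tag{2.1}
$$
All null statistics thus have the same distribution, and we write $\tau$ for any one of them. Put
$$
d=(D_1-1)(D_2-1),\qquad S_d(t)=\Pr(\chi^2_d\ge t),\qquad \mathcal R_n(t)=\frac{\Pr(\tau\ge t)}{S_d(t)}.
$$

### 2.2 Selection with false discovery rate control

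For a fixed $\alpha\in(0,1)$, the QCS-FDR procedure selects $\{k:\tau_k\ge\hat t\}$, where
$$
\hat t=\inf\Big\{t\ge0:\ pS_d(t)\le\alpha\max\big(\#\{k:\tau_k\ge t\},1\big)\Big\}.
$$
We place no upper cap on $\hat t$, so this is the Benjamini–Hochberg procedure for the p-values $P_k=S_d(\tau_k)$. Its FDR is the expected proportion of selected indices that lie in $\mathbb H_0$, with $0/0=0$.

## 3 Theoretical properties

We use the following conditions.

(C1) $Y$ and the $X_k$, $k\in\mathbb H_0$, have continuous distribution functions.

(C2) For some constant $c_0>0$, $\min_i\nu_i\ge c_0/D_1$ and $\min_j\nu'_j\ge c_0/D_2$.

(C2\*) Both grids are equally spaced, $D_1\asymp D_2$, and $D_1,D_2\le n$.

(C3) For $k\in\mathbb H_0$, $X_k$ is independent of $(Y,(X_l)_{l\ne k})$.

Condition (C1) only excludes ties. Condition (C2) allows unequal grids of any shape. Condition (C2\*) is the usual choice in practice, and it does not require $D_1$ or $D_2$ to divide $n$. Condition (C3) appears only in Corollary 1.

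Our main result is the following.

**THEOREM 1.** *Assume (C1) and (C2\*), with $D_1,D_2\ge3$, and let $y_n\ge0$. Then*
$$
\sup_{0\le t\le d+y_n}|\mathcal R_n(t)-1|\to0
$$
*if and only if $d=o(n^2)$ and $y_n=o\{(nd)^{1/3}\}$.*

Thus the number of slices may be anything of order $o(n)$, and the expected cell counts may tend to zero. Theorem 1 follows from two more precise results, one for fine grids and one for coarse grids. Write $y_+=\max(y,0)$.

**THEOREM 2.** *Assume (C1) and (C2\*), with $d=o(n^2)$ and $d\ge\ell\sqrt n$ for some $\ell>0$. There is $A>0$, depending only on $\ell$, such that*
$$
\mathcal R_n(d+y)=\exp\Big(\frac{y_+^3}{12nd}\Big)\{1+o(1)\}\quad\text{uniformly for }-d\le y\le A(nd)^{1/3}.\tag{3.1}
$$
*If $d/\sqrt n\to\infty$, then (3.1) holds for every fixed $A$.*

For coarse grids there is a critical value of $A$. Define
$$
h_*=\min_{0<s<1}\frac{3}{s^{3/2}}\log\frac1{1-s},\qquad A_*=h_*^{2/3}\approx3.25.
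$$

**THEOREM 3.** *Assume (C1) and (C2), with $d=o(\sqrt n)$.*

*(i) If $y_n=o\{(nd)^{1/3}\}$, then $\mathcal R_n(t)\to1$ uniformly for $0\le t\le d+y_n$.*

*(ii) Suppose that the grids are equally spaced and $\min(D_1,D_2)\to\infty$. Then (3.1) holds for every $0<A<A_*$. For every $A>A_*$ there is $c>0$ such that $\mathcal R_n\{d+A(nd)^{1/3}\}\ge e^{cd}$ for large $n$.*

Part (i) covers the grids of Tang *et al.* (2022) and extends their range from $O(\log n)$ to $o\{(nd)^{1/3}\}$. The lower bound in part (ii) comes from tables in which one cell carries a fixed share of $\tau$.

We next turn to the selection procedure.

**COROLLARY 1.** *Assume (C1), and either (C2) with $d=o(\sqrt n)$ or (C2\*) with $d=o(n^2)$.*

*(i) Suppose that*
$$
\log p=o\big[\min\{(nd)^{1/3},(n^2/d)^{1/3}\}\big].\tag{3.2}
$$
*Under (C3), $\mathrm{FDR}=\{1+o(1)\}\alpha|\mathbb H_0|/p$. Under arbitrary dependence, the procedure run at level $\alpha/\sum_{l\le p}l^{-1}$ has $\mathrm{FDR}\le\alpha+o(1)$.*

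*(ii) Suppose that (C3) holds, all predictors are null, $d/\sqrt n\to\infty$, and $\log p\sim\varrho(n^2/d)^{1/3}$ with $\varrho>0$. Then*
$$
\mathrm{FDR}\to\min\{1,\alpha\exp(2\varrho^{3/2}/3)\}.
$$

**Remark 1.** The bound in (3.2) is largest when $D_1\asymp D_2\asymp n^{1/4}$, where it reads $\log p=o(\sqrt n)$. Part (ii) shows that, for fine grids, the FDR exceeds its nominal level at the boundary of (3.2).

## 4 Concluding remarks

We have found the exact range of the chi-square calibration of the QC statistic for equally spaced grids of comparable sizes. Two questions remain open here. When $d$ is of order $\sqrt n$ or larger, we do not treat unequal spacings or very elongated tables. When $d\asymp\sqrt n$, we do not identify the largest $A$ for which (3.1) holds.

## Appendix

Put $N=D_1D_2$, $\lambda=n/N$ and $\delta_i=r_i/(n\nu_i)-1$. Then $N/4\le d\le N$ and $\delta_i=O(D_1/n)$. A prime marks the column analogue of a row quantity, and $\mathbf e_{ij}$ is the matrix with a single one in cell $(i,j)$. Positive constants $c,C$ do not depend on $n$, which is taken large.

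### A.1 Lemmas for coarse grids

Assume (C1), (C2) and $d=o(\sqrt n)$. With $L=(nN)^{1/3}$, the ratios $N/L$, $L/\lambda$ and $L^2/n$ tend to zero.

Let $\lambda_{ij}=r_ir'_j/n\ge c\lambda$ and $Z_{ij}=(T_{ij}-\lambda_{ij})/\sqrt{\lambda_{ij}}$. Then $Z$ lies in the $d$-dimensional space $\mathcal V$ of matrices $v$ for which $(\sqrt{\lambda_{ij}}v_{ij})$ has zero margins. Let $u$ be uniform on the Euclidean unit sphere of $\mathcal V$, and define
$$
Q=N\sum\sqrt{\lambda/\lambda_{ij}}\,u_{ij}^3,\quad Q_1=\sum\sqrt{\lambda/\lambda_{ij}}\,u_{ij},\quad Q_4=N\sum u_{ij}^4,\quad \Psi_n(h)=Ee^{hQ/6}.
$$
The function $\Psi_n$ is even and convex, with $\Psi_n(0)=1$.

**LEMMA 1.** *(a) $E\exp\{c(|Q|+|Q_1|+Q_4)\}\le C$.*

*(b) In the setting of Theorem 3(ii), $Q\to N(0,6)$ in distribution. Moreover, $\Psi_n(h)$ is bounded for fixed $0\le h<h_*$, and $\Psi_n(h)\ge e^{cN}$ for fixed $h>h_*$.*

*Proof.* (a) The case $d=1$ is trivial. Let $g$ be standard normal in $\mathbb R^N$, let $\Pi$ be the orthogonal projection onto $\mathcal V$, and take $u=\Pi g/|\Pi g|$. Then $E(g\mid u)=\mu u$, where $\mu=E|\Pi g|$ and $\mu^2\ge2d/\pi\ge N/8$.

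The function $\psi_\epsilon(v)=v^4/(1+v^2/\epsilon^2)$ is convex, and lies between $\min(v^4,\epsilon^2v^2)/2$ and $\min(v^4,\epsilon^2v^2)$. If $B\epsilon^2\le1/32$, Jensen's inequality and $e^v-1\le ve^v$ give
$$
Ee^{BN\sum\psi_\epsilon(u_{ij})}\le\big\{Ee^{BN\psi_\epsilon(g_{11}/\mu)}\big\}^N\le\Big\{1+\frac{64B}NE\big(g_{11}^4e^{g_{11}^2/4}\big)\Big\}^N\le e^{CB}.\tag{A.1}
$$
Taking $\epsilon=1$ handles $Q_4$.

Every continuously differentiable $f$ on the unit sphere of $\mathbb R^d$, $d\ge2$, satisfies
$$
Ee^{f-Ef}\le Ee^{|\nabla f|^2/(d-1)}
$$
(Bobkov and Götze, 1999; see also Bobkov *et al.*, 2017). This handles $Q_1$, since $|\nabla Q_1|^2\le CN$.

Define $Q^\epsilon$ by replacing the cube in $Q$ by the odd function with derivative $3\min(v^2,\epsilon|v|)$. Then $EQ^\epsilon=0$ and $|\nabla Q^\epsilon|^2\le CN^2\sum\psi_\epsilon(u_{ij})$. By (A.1),
$$
Ee^{hQ^\epsilon}\le e^{Ch^2}\quad\text{whenever }|h|\epsilon\le c.\tag{A.2}
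$$
Since $Q^\epsilon=Q$ for $\epsilon=1$, Hölder's inequality proves (a).

(b) Now $\lambda_{ij}/\lambda=1+O(N/n)$, so $Q=N\sum u_{ij}^3+o(1)$ uniformly. Index cells by single letters $k,l$, and put $\tilde g=\Pi g$. We have $\Pi_{kk}=d/N+O(1/n)\to1$ and $\sum_{l\ne k}\Pi_{kl}^2=\Pi_{kk}(1-\Pi_{kk})\to0$. The covariance formula for third Hermite polynomials gives
$$
E\Big\{\sum_k(\tilde g_k^3-3\Pi_{kk}\tilde g_k)-\sum_k(g_k^3-3g_k)\Big\}^2=6\Big(N-\sum_{k,l}\Pi_{kl}^3\Big)=o(N).
$$
Because $\sum\sqrt{\lambda_k}\tilde g_k=0$, the variance of $\sum\Pi_{kk}\tilde g_k$ is $O(N^3/n^2)=o(1)$. The normal limit follows from the central limit theorem and $|\tilde g|^2/N\to1$.

Let $h<h_*$ and fix a small $\epsilon$. By (A.2), the event $\max|u_k|\le\epsilon$ contributes $O(1)$ to $\Psi_n(h)$. Outside this event, fix $\delta<\epsilon$ and let $I=\{k:|u_k|>\delta\}$. Then $|I|\le\delta^{-2}$, $s_I=\sum_Iu_k^2\ge\epsilon^2$, and $\sum u_k^3\le s_I^{3/2}+\delta$.

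For a fixed $I$, $s_I$ is at most the squared projection of $u$ on a subspace of dimension $|I|$. That squared projection has the $\mathrm{Beta}\{|I|/2,(d-|I|)/2\}$ distribution. Summing over $I$, the remaining contribution is at most
$$
N^{C}\sup_{\epsilon^2\le s<1}\exp\Big[N\Big\{\frac{h(s^{3/2}+\delta)}6+\frac{1-\delta}2\log(1-s)\Big\}\Big].
$$
This tends to zero for small $\delta$, since $\log(1-s)\le-h_*s^{3/2}/3$.

Finally, put $f=\Pi\mathbf e_{11}/|\Pi\mathbf e_{11}|$, so that $|f-\mathbf e_{11}|\to0$. Write $u=wf+(1-w^2)^{1/2}\tilde u$, where $\tilde u$ is uniform on the unit sphere of $\mathcal V\cap f^\perp$ and independent of $w$. Since $\max|\tilde u_k|\to0$ in probability, $\sum u_k^3=w^3+o_P(1)$ uniformly in $w$. Also $\Pr(w\ge\sqrt s)=(1-s)^{N/2}e^{o(N)}$ for fixed $s\in(0,1)$. Hence
$$
\liminf N^{-1}\log\Psi_n(h)\ge hs^{3/2}/6+\tfrac12\log(1-s),
$$
which is positive for some $s$ when $h>h_*$. □

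**LEMMA 2.** *Put $h(t)=\{t^3/(nN)\}^{1/2}$ and fix $h_0>0$. The following hold uniformly over $t\ge0$ with $h(t)\le h_0$.*

*(a) If $\Psi_n(h_1)$ is bounded for some $h_1>h_0$, then $\mathcal R_n(t)=\Psi_n\{h(t)\}+o(1)$.*

*(b) If $N\to\infty$, then $\mathcal R_n(t)\ge e^{-o(N)}\Psi_n\{h(t)\}$.*

*Proof.* We use two elementary facts about the chi-square distribution, whose density we denote by $f_d$. Its hazard rate at $v$ is at most $(1+v^{-1/2})/2$. Also, since $d=o(L)$, Chernoff's bound and $S_d\ge S_1$ give
$$
S_d(v)=e^{-v/2+o(L)}\quad\text{uniformly for }0\le v\le CL.\tag{A.3}
$$

*Step 1: restriction to a ball.* For a unit vector $v\in\mathcal V$, $v\cdot Z=\sum_lb_{l\pi(l)}$, where $\pi$ is a uniform permutation and the $n\times n$ matrix $b$ equals $v_{ij}/\sqrt{\lambda_{ij}}$ on block $(i,j)$. This matrix has zero row sums and $\sum b_{lm}^2=n$.

Carlen *et al.* (2006) proved that $E\prod_la_{l\pi(l)}\le\prod_l(n^{-1}\sum_ma_{lm}^2)^{1/2}$ for every real matrix $a$. Hence $Ee^{sv\cdot Z}\le e^{2s^2}$ for $|s|\le c\sqrt\lambda$. A $1/2$-net of the sphere gives
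$$
\Pr(|Z|^2>\Gamma L)\le5^de^{-\Gamma L/32}
$$
for fixed $\Gamma$. Choose $\Gamma$ so large that this bound and $S_d(\Gamma L/2)$ are at most $e^{-L}S_d(t)$ for all $t$ under consideration.

Expand $\tau$ around the $\lambda_{ij}=n\nu_i\nu'_j(1+\delta_i)(1+\delta'_j)$. Since the margins are fixed, the cross term reduces to $2\sum(T_{ij}-\lambda_{ij})\delta_i\delta'_j=O(N/n)$. Thus $\tau=|Z|^2\{1+O(N/n)\}+O(N^2/n)$, and $\tau=|Z|^2+o(1)$ on the ball $|Z|^2\le\Gamma L$.

On this ball, (2.1) and Stirling's formula show that $\Pr(Z=z)$ lies between the two quantities
$$
C_n\exp\{-|z|^2/2+F_\pm(z)+o(1)\},\qquad F_\pm(z)=\sum\frac{z_{ij}^3-3z_{ij}}{6\sqrt{\lambda_{ij}}}\pm\frac C\lambda\sum z_{ij}^4,
$$
where $C_n$ does not depend on $z$. For $v\le2\Gamma L$,
$$
F_\pm(\sqrt vu)=h(v)Q/6+o(1)(|Q_1|+Q_4),\qquad |Q|+|Q_1|+Q_4\le CN.\tag{A.4}
$$

*Step 2: from sums to integrals.* The values of $Z$ in the ball are exactly the points there of a translated lattice in $\mathcal V$. A basis consists of the matrices $\mathbf e_{ij}-\mathbf e_{i+1,j}-\mathbf e_{i,j+1}+\mathbf e_{i+1,j+1}$, divided entrywise by $(\sqrt{\lambda_{ij}})$.

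Let $\Xi$ be a combination of these basis vectors with independent coefficients uniform on $[-1/2,1/2]$. Its entries are $O(\lambda^{-1/2})$. Uniformly on the ball, $|\Xi|^2=o(1)$, $F_\pm(z+\Xi)-F_\pm(z)=O(L/\lambda)$, and $z\cdot\Xi$ is sub-Gaussian with variance parameter $O(L/\lambda)$.

Fix $\Lambda\ge1$ and put $\phi_t(v)=\min\{1,e^{\Lambda(v-t)}\}$. Since $\log\phi_t$ is Lipschitz, averaging $\phi_t(|z|^2)e^{-|z|^2/2+F_\pm(z)}$ over the lattice cell of $z$ changes it by a factor $1+o(1)$. Put $I_\pm(v)=Ee^{F_\pm(\sqrt vu)}$. In polar coordinates,
$$
\{1-o(1)\}C'_n\int_0^{\Gamma L/2}\phi_tI_-f_d\le E\{\phi_t(\tau);|Z|^2\le\Gamma L\}\le\{1+o(1)\}C'_n\int_0^{2\Gamma L}\phi_tI_+f_d,\tag{A.5}
$$
where $C'_n$ does not depend on $t$, $\Lambda$ or $\Gamma$.

*Step 3: proof of (a).* Take $h_2\in(h_0,h_1)$. By (A.4), Lemma 1(a) and Hölder's inequality, $I_\pm(v)=\Psi_n\{h(v)\}+o(1)$ when $h(v)\le h_2$. By convexity, the $\Psi_n$ are uniformly Lipschitz on $[0,h_2]$.

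For fixed $\epsilon>0$, (A.3) bounds the integral of $\phi_tf_d$ over $|v-t|>\epsilon L$ by $e^{-\epsilon L/3}S_d(t)$. This region is negligible in (A.5), because $I_\pm\le e^{CN}=e^{o(L)}$. The middle term of (A.5) therefore equals
$$
C'_n[\Psi_n\{h(t)\}+o(1)]E\phi_t(\chi_d^2).
$$
Taking $t=0$ shows that $C'_n\to1$. The hazard bound gives $E\phi_t(\chi_d^2)=S_d(t)\{1+O(\Lambda^{-1/2})\}$. Moreover,
$$
2\phi_{t+1/\Lambda}^2(v)-\phi_{t+1/\Lambda}(v)\le I(v\ge t)\le\phi_t(v),
$$
and $\phi_t^2$ has the same form as $\phi_t$, with $2\Lambda$ in place of $\Lambda$. Letting $n\to\infty$ and then $\Lambda\to\infty$ proves (a).

*Step 4: proof of (b).* By Lemma 1(a), Step 3 always applies for small $h_0$, so $C'_n\to1$. On the ball, $|z+\Xi|^2-|z|^2=o(\sqrt N)$ for every value of $\Xi$. Hence the lattice cells of tables with $\tau\ge t$ cover the shell with squared radii $t+\sqrt N$ and $\Gamma L/2$. By Step 2 and (A.4),
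$$
\Pr(\tau\ge t)\ge e^{-o(N)}\Psi_n\{h(t)\}\{S_d(t+\sqrt N)-S_d(\Gamma L/2)\}.
$$
The hazard bound completes the proof. □

### A.2 Lemmas for fine grids

Assume the conditions of Theorem 2. The notation introduced in Section A.1 is not used here. Put
$$
D=\sqrt N,\qquad x=(n/D)^{1/3},\qquad q=x/D,\qquad \eta=q/x^2=1/(Dx).
$$
Then $x\to\infty$, $q=(n/N^2)^{1/3}\le\ell^{-2/3}$, $\lambda=qx^2$ and $\delta_i=O(x^{-3})$.

Let $\kappa$ be a small absolute constant, and fix $A>0$ such that
$$
10Aq/\kappa\le\exp(-1-2A^3/\kappa).\tag{A.6}
$$
This holds for small $A$ depending on $\ell$. If $d/\sqrt n\to\infty$, it holds eventually for every $A$. Define
$$
M=\lfloor\kappa x^2/A\rfloor,\qquad\Omega=\{\max T_{ij}\le M\},\qquad m(z)=E(e^{z\tau};\Omega).
$$

We consider complex $z$ with $\theta=\operatorname{Re}z\in[0,Aq]$ and $|\operatorname{Im}z|\le\Gamma q$, where $\Gamma$ is any fixed constant. All bounds are uniform in such $z$. Write
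$$
\langle F\rangle=E(Fe^{z\tau};\Omega)/m(\theta).
$$
For $z=\theta$ this is the expectation $E_\theta$ under a probability $P_\theta$. In general, $|\langle F\rangle|\le E_\theta|F|$. Set
$$
a=2z/\lambda,\quad\beta=1-2z,\quad U_{ij}=T_{ij}-\lambda,\quad V_{ij}=U_{ij}-1,\quad G_{ij}=(T_{ij}/\lambda)e^{-aV_{ij}}.
$$
Then $a=O(x^{-2})$ and $1/2\le|\beta|\le C$. On $\Omega$ we have $|aV_{ij}|\le C$ and $|\operatorname{Re}(a)V_{ij}|\le2\kappa$. The symbol $\doteq$ denotes equality up to an error smaller than every power of $1/n$.

**LEMMA 3.** *We have $P_\theta(T_{ij}=l)\le(3\lambda)^l/l!$ and $\Pr(\Omega^c)\le e^{-A^2x^2/2}$. If $i\ne i'$, $j\ne j'$ and $F$ is bounded by a fixed power of $n$, then*
$$
\langle G_{ij}G_{i'j'}F(T-\mathbf e_{ij}-\mathbf e_{i'j'})\rangle\doteq\langle G_{ij'}G_{i'j}F(T-\mathbf e_{ij'}-\mathbf e_{i'j})\rangle.\tag{A.7}
$$

*Proof.* Since $\tau=\sum T_{ij}^2/\lambda-n$, the weight of a table is proportional to $\prod e^{zT_{ij}^2/\lambda}/T_{ij}!$. Multiplying this weight by $G_{ij}G_{i'j'}$ gives a constant times the weight of the reduced table $T-\mathbf e_{ij}-\mathbf e_{i'j'}$. Both sides of (A.7) are thus sums over reduced tables with the same margins. They agree exactly on the reduced tables whose two completions both lie in $\Omega$.

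Take $z=\theta$ and $1\le l\le M$. Sum this exact identity over reduced tables with $(i,j)$ entry $l-1$, and over $i',j'$. On the left we must omit the columns $j'$ with $T_{ij'}=M$ and the rows $i'$ with $T_{i'j}=M$. Together with row $i$ and column $j$, these hold at most $3n\lambda/M+o(n)\le n/2$ observations. Therefore
$$
e^{-4\kappa}(n/2)\,l\,P_\theta(T_{ij}=l)\le e^{4\kappa}r_ir'_j\,P_\theta(T_{ij}=l-1),
$$
which proves the first claim. The same argument applies to (2.1) without truncation.

It follows that $P_\theta(\max T_{ij}=M)$ and $\Pr(\Omega^c)$ are at most $2N(9\lambda/M)^M$. By (A.6), $(9\lambda/M)^{M/2}\le e^{-A^2x^2/2}$. Also $(9\lambda/M)^{M/2}\doteq0$: either $x\ge n^{1/12}$, or $\lambda=x^6/n\le n^{-1/2}$ while $M\to\infty$. This proves the second claim.

If just one completion of a reduced table lies in $\Omega$, that completion has a cell equal to $M$. Such terms are negligible, which proves (A.7). □

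Let $\operatorname{av}$ denote the average over all indices, and $\operatorname{av}_j$ the average over $j$ alone. For an array $F$, put $\|F\|_k=(E_\theta\operatorname{av}|F|^k)^{1/k}$. We write $O_k(\cdot)$ for a bound in this norm. Define
$$
R_i=\operatorname{av}_jG_{ij},\qquad b_i=\operatorname{av}_jG_{ij}V_{ij},\qquad B_l=\operatorname{av}GV^l,\qquad W_l=\operatorname{av}U^l,
$$
and $K_{ij}=R_i/D_1+R'_j/D_2-G_{ij}/N$. On $\Omega$, the quantities $R$, $R'$, $B_0$ and $DK$ are bounded. So is
$$
R_iR'_j-G_{ij}K_{ij}=N^{-1}\sum_{j'\ne j}G_{ij'}\sum_{i'\ne i}G_{i'j}.
$$
Take $F(T)=(T_{ij}-\lambda)^l$ in (A.7) and sum over all indices. This gives
$$
\langle\operatorname{av}G(B_0-K)V^l\rangle\doteq\langle\operatorname{av}(RR'-GK)U^l\rangle.\tag{A.8}
$$

**LEMMA 4.** *For each fixed $l\ge2$, $E_\theta\operatorname{av}\{|U|^l+(T/\lambda)|V|^l\}\le C(\lambda+\lambda^{l/2})$.*

*Proof.* For $\lambda\le1$ this follows from the first claim of Lemma 3. Let $\lambda>1$ and $z=\theta$. Then $|\lambda G-T|\le3\kappa|V|$, and $R,R',B_0\in[1/2,2]$. Hence, with an absolute implied constant,
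$$
\lambda(G-RR'/B_0)=V+O\big\{1+\kappa(|V|+\operatorname{av}_i|V|+\operatorname{av}_j|V|+\operatorname{av}|V|)\big\}.
$$
With exponent $2l-1$, (A.8) can be written as
$$
E_\theta\operatorname{av}(GB_0-RR')V^{2l-1}\doteq E_\theta\operatorname{av}(RR'-GK)(U^{2l-1}-V^{2l-1}).
$$
Multiply by $\lambda$. By Hölder's and Jensen's inequalities for the averages, the terms carrying $\kappa$ are absorbed when $\kappa$ is a small absolute constant. We obtain
$$
E_\theta\operatorname{av}V^{2l}\le CE_\theta\operatorname{av}\{|V|^{2l-1}+\lambda(1+V^{2l-2})\}.
$$
Thus $\|V\|_{2l}\le C\sqrt\lambda$ for every fixed $l$. The lemma follows since $T/\lambda\le2+|V|/\lambda$. □

From now on, let $\varepsilon=x^{-1/2}$ if $z$ is real and $\varepsilon=1$ otherwise. Put $\rho=1-a^2\lambda/(2\beta)$, so that $\rho=1+O(\eta)$.

**LEMMA 5.** *The following estimates and their column analogues hold:*
$$
b=O_2(\varepsilon\sqrt q),\qquad R=\rho+\delta+O_2(\varepsilon\sqrt q\,x^{-2}),\qquad W_2/\lambda=1/\beta+O_2(\varepsilon\sqrt q).
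$$

*Proof.* Let $h_{l,i}=\operatorname{av}_j(T_{ij}/\lambda)V_{ij}^l$, so that $h_0=1+\delta$. Lemma 4 and Jensen's inequality with weights $T_{ij}/r_i$ give
$$
\|\operatorname{av}_j(T/\lambda)|V|^l\|_k\le C(\lambda^{1/k}+\lambda^{l/2}),\qquad l\ge1,\ k\ge2.\tag{A.9}
$$
We also have the identities
$$
\lambda(1+h_1)=\operatorname{av}_jU^2+\lambda(\lambda-1)\delta,\qquad(T/\lambda)V^2=U^2+UV^2/\lambda-2U+1.
$$
Use (A.9) when $\lambda\le1$. When $\lambda>1$, use these identities, Lemma 4 and $\lambda^2|\delta|\le C\sqrt\lambda$. In both cases,
$$
\|h_1\|_4\le C,\qquad h_2=\lambda(1+h_1)+O_2(\sqrt\lambda).
$$

Expanding $e^{-aV}$ and bounding the remainders by (A.9), we get $\|R-1\|_4\le Cx^{-2}$ and
$$
b=h_1-ah_2+O_2(\sqrt\eta),\qquad R=1+\delta-ah_1+a^2h_2/2+O_2(x^{-2}\sqrt\eta).
$$
In terms of $\xi=1+h_1-1/\beta$, these become
$$
b=\beta\xi+O_2(\sqrt\eta),\qquad R=\rho+\delta+O_2\{x^{-2}(\|\xi\|_2+\sqrt\eta)\}.\tag{A.10}
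$$
Since $\operatorname{av}\delta=0$, we also have $W_2/\lambda=1/\beta+\operatorname{av}\xi$. Replacing $z$ by $\theta$ changes $\xi$ by $O(q)$. It therefore suffices to prove $\|\xi\|_2\le CD^{-1/2}$ for real $z$.

We have $h_{1,i}=(D_1/n)\{\sum_jT_{ij}(T_{ij}-1)-\lambda r_i\}$. So there is a function $\Phi_i$ of the $i$th row of a reduced table such that $\Phi_i(T-\mathbf e_{ij})=\xi_i-2D_1V_{ij}/n$ for every $j$. Apply (A.7) to $F(T)=(T_{ij}-\lambda)\Phi_i(T)$. Sum over all indices, and interchange the names $j,j'$ on the right. This gives
$$
E_\theta\operatorname{av}GJ\xi\doteq\frac{2D_1}nE_\theta\operatorname{av}GJV,\qquad J_{ij}=\frac1N\sum_{i'\ne i,\,j'\ne j}G_{i'j'}(V_{ij}-U_{ij'}).\tag{A.11}
$$
Adding and removing the terms with $j'=j$, we find $J_{ij}=(B_0-R_i/D_1)V_{ij}-\zeta_i+O(1/D)$, where
$$
\zeta_i=\operatorname{av}_j(R'_j-1)U_{ij}+\lambda\delta_i-(b_i+R_i)/D_1.
$$
By the Cauchy–Schwarz inequality, the first term has squared norm at most $\|R'-1\|_4^2\|W_2\|_2\le C\eta$. Hence $\|\zeta\|_2\le CD^{-1/2}$.

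By (A.10), the left side of (A.11) is at least $c\|\xi\|_2^2-CD^{-1/2}\|\xi\|_2$. The right side is at most
$$
Cx^{-3}E_\theta\operatorname{av}G(V^2+\zeta^2+D^{-2})\le Cx^{-3}(\lambda+1/D)\le C/D.
$$
Thus $\|\xi\|_2\le CD^{-1/2}$. □

**LEMMA 6.** *We have*
$$
m'(z)=\Big(\frac d\beta+\frac{2Nz^2}{\lambda\beta^4}\Big)m(z)+O(\varepsilon/q)\,m(\theta).
$$

*Proof.* Put $\omega=\langle1\rangle$, so that $|\omega|\le1$. Write (A.8) as
$$
\langle B_0B_l\rangle\doteq\langle\operatorname{av}RR'U^l\rangle-\langle\operatorname{av}GK(U^l-V^l)\rangle.\tag{A.12}
$$

*Step 1: $l=1$.* By Lemma 5, $\|B_0-1\|_2\|B_1\|_2=O(\varepsilon\eta)$. Next, $\tilde R=R-\rho$ is $O_2(\varepsilon x^{-2})$, and
$$
\operatorname{av}RR'U=\rho\lambda(\operatorname{av}\tilde R\delta+\operatorname{av}\tilde R'\delta')+\operatorname{av}\tilde R\tilde R'U=O_1(\varepsilon\eta).
$$
Here we used $2|\tilde R\tilde R'|\le|\tilde R|^2+|\tilde R'|^2$ and the fact that every row and column average of $|U|$ is $O(\lambda)$.

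We have $|G-1|\le|U|/\lambda+Cx^{-2}(T/\lambda)|V|$ and $T\le M$. So Lemma 4 gives $\|G-1\|_2^2\le C(\lambda^{-1}+x^{-2})$. Since $\operatorname{av}G^2=2B_0-1+\operatorname{av}(G-1)^2$,
$$
\operatorname{av}GK=\frac{\operatorname{av}R^2}{D_1}+\frac{\operatorname{av}R'^2}{D_2}-\frac{\operatorname{av}G^2}N=1-\frac dN+O_1(\eta/x).
$$
Consequently,
$$
\langle B_1\rangle=(d/N-1)\omega+O(\varepsilon\eta).\tag{A.13}
$$

*Step 2: $l=2,3,4$.* Replace $B_0$ by $\rho$ and $RR'$ by $\rho^2$ in (A.12). By Lemmas 4 and 5 and (A.9), the error is at most
$$
C\varepsilon\sqrt q\,x^{-2}(\lambda^{1/2}+\lambda^{l/2})+Cx^{-3}(\lambda+\lambda^{l/2}).
$$
The last term of (A.12) is $O\{(1+\lambda^{(l-1)/2})/D\}$. For $l=2$ it is in fact $O(1/D)$, because
$$
\operatorname{av}GKV=\operatorname{av}Rb/D_1+\operatorname{av}R'b'/D_2-\operatorname{av}G^2V/N,
$$
with $|G|/N\le C/(Dx)$ and $\|GV\|_1\le Cx$. Substituting $\lambda=qx^2$ and $1/D=q/x$ gives
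$$
\langle B_l\rangle=\rho\langle W_l\rangle+O(\varepsilon qx^{2l-4}),\qquad l=2,3,4.\tag{A.14}
$$

*Step 3: solving for the moments.* Let $H_l=\operatorname{av}(T/\lambda)V^l$. Since $W_1=0$,
$$
H_1=\frac{W_2}\lambda-1,\qquad H_2=\frac{W_3-2W_2}\lambda+W_2+1,\qquad H_3=\frac{W_4}\lambda+W_3-3W_2+O_1(x).
$$
On the other hand, $H_l=\operatorname{av}Ge^{aV}V^l$. Expand the exponential as far as the term $B_4$. By Lemma 4, the remainder is $O_1(|a|^{5-l}qx^5)$. Then (A.13) and (A.14) give
$$
\begin{aligned}
\langle H_3\rangle&=\langle W_3\rangle+a\langle W_4\rangle+O(\varepsilon x^2),\\
\langle H_2\rangle&=\rho\langle W_2\rangle+a\langle W_3\rangle+\tfrac12a^2\langle W_4\rangle+O(\varepsilon),\\
\langle H_1\rangle&=(d/N-1)\omega+a\rho\langle W_2\rangle+\tfrac12a^2\langle W_3\rangle+\tfrac16a^3\langle W_4\rangle+O(\varepsilon\eta).
\end{aligned}
$$
Recall that $a\lambda=1-\beta$, and that $\langle W_2\rangle=\lambda\omega/\beta+O(\varepsilon\lambda)$ by Lemma 5. The first line yields
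$$
\langle W_4\rangle=3\lambda^2\omega/\beta^2+O(\varepsilon\lambda x^2).
$$
The second line then yields
$$
\frac{\beta\langle W_3\rangle}\lambda=\Big\{\frac2\beta-1+\frac{(1-\beta)^2}{\beta^2}\Big\}\omega+O(\varepsilon)=\frac\omega{\beta^2}+O(\varepsilon).
$$
In the third line, $a(\rho-1)\langle W_2\rangle$ cancels $a^3\langle W_4\rangle/6$ up to $O(\varepsilon\eta)$. What remains is
$$
\frac{\beta\langle W_2\rangle}\lambda=\Big(\frac dN+\frac{a^2\lambda}{2\beta^3}\Big)\omega+O(\varepsilon\eta).
$$
Multiply by $N/\beta$, and use $\tau=NW_2/\lambda$ and $N\eta=1/q$. □

### A.3 Proofs of the main results

*Proof of Theorem 2.* Use the notation of Section A.2. Integrating Lemma 6 along the real axis and using $m(0)\to1$, we obtain
$$
\log m(\theta)=-\frac d2\log\beta+\frac{2N}{3\lambda}\Big(\frac\theta\beta\Big)^3+o(1),\qquad\beta=1-2\theta,\tag{A.15}
$$
uniformly for $0\le\theta\le Aq$.

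Let $\varphi$ be the characteristic function of $\tau$ under $P_\theta$. Let $\varphi_0(v)=(1-2\mathrm iv/\beta)^{-d/2}$ be that of $\chi_d^2/\beta$. Since $N|z|^2/\lambda=O(1/q)$, Lemma 6 gives $|(\varphi/\varphi_0)'|\le C/(q|\varphi_0|)$ for $|v|\le\Gamma q$. On this interval,
$$
|\varphi(v)-\varphi_0(v)|\le\frac Cq\int_0^{|v|}e^{-cd(v^2-w^2)}\,dw\le\frac Cq\min\Big(|v|,\frac1{d|v|}\Big).\tag{A.16}
$$

Take $\theta=0$ and $v=s/D$ with $s$ fixed. The bound is then $O(1/x)$, so $(\tau-d)/\sqrt{2d}$ is asymptotically standard normal. This proves (3.1) for $y\le\sqrt d$.

Now let $\sqrt d\le y\le A(nd)^{1/3}$. Put $t=d+y$ and $\theta=y/(2t)$, so that $c/D\le\theta\le Aq$ and $\beta=d/t$. With $k(v)=e^{-v}I(v\ge0)$,
$$
\begin{aligned}
\Pr(\tau\ge t,\Omega)&=m(\theta)e^{-\theta t}E_\theta k\{\theta(\tau-t)\},\\
S_d(t)&=\beta^{-d/2}e^{-\theta t}Ek\{\theta(\chi_d^2/\beta-t)\}.
\end{aligned}\tag{A.17}
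$$
The density of $\chi_d^2/\beta$ is at most $C/D$ everywhere, and at least $c/D$ on $[t,t+1/\theta]$. So the second expectation in (A.17) has exact order $1/(\theta D)$.

For every $\epsilon>0$ there are continuous integrable functions $k_-\le k\le k_+$, with compactly supported Fourier transforms, such that $\int(k_+-k_-)\le\epsilon$ (Graham and Vaaler, 1981). For a sufficiently large fixed $\Gamma$, Fourier inversion and (A.16) give
$$
\big|E_\theta k_\pm\{\theta(\tau-t)\}-Ek_\pm\{\theta(\chi_d^2/\beta-t)\}\big|\le\frac{C_\epsilon}\theta\int_{|v|\le\Gamma q}|\varphi-\varphi_0|\le\frac{C'_\epsilon\log x}{x\,\theta D}.
$$
Also $E(k_+-k_-)\{\theta(\chi_d^2/\beta-t)\}\le C\epsilon/(\theta D)$. Since $\epsilon$ is arbitrary, the ratio of the two expectations in (A.17) tends to one uniformly.

By (A.17), $S_d(t)\ge cx^{-1}e^{-y^2/(4d)}\ge cx^{-1}e^{-A^2x^2/3}$. Hence Lemma 3 gives $\Pr(\Omega^c)=o\{S_d(t)\}$. Since $\theta/\beta=y/(2d)$ and $N/d\to1$, (A.15) yields
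$$
\log\mathcal R_n(t)=\frac{N^2y^3}{12nd^3}+o(1)=\frac{y^3}{12nd}+o(1).\qquad\square
$$

*Proof of Theorem 3.* Use the notation of Section A.1. In part (i), $h(d+y_n)\to0$, so Lemmas 1(a) and 2(a) apply.

In part (ii), Lemma 1(b) and uniform integrability give $\Psi_n(h)\to e^{h^2/12}$, uniformly on compact subsets of $[0,h_*)$. Also $h(d+y)^2=y_+^3/(nd)+o(1)$ in the stated range. Lemma 2(a) gives the claim for $A<A_*$. Lemmas 1(b) and 2(b) give the claim for $A>A_*$. □

*Proof of Theorem 1.* Every subsequence has a further subsequence along which either $d=o(\sqrt n)$ or $d\ge\ell\sqrt n$ for some $\ell>0$. Sufficiency therefore follows from Theorems 2 and 3(i).

Suppose that $d\ge cn^2$ along a subsequence. Distinct values of $\tau=\sum T_{ij}^2/\lambda-n$ differ by at least $1/\lambda\ge c'\sqrt d$. So $\Pr(\tau\ge t)$ is constant on a subinterval of $[d-\sqrt d,d]$ over which $S_d$ falls by a fixed positive amount. Uniform convergence fails.

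Suppose instead that $d=o(n^2)$ and $y_n\ge c(nd)^{1/3}$ along a subsequence. If $d$ is unbounded, then (3.1) holds for a small $A<c$ along a further subsequence, by Theorem 2 or 3(ii). The ratio at $y=A(nd)^{1/3}$ tends to $e^{A^3/12}>1$.

Otherwise we may take $D_1,D_2$ constant. Then $EQ^2$ converges to the mean square of $N\sum u_{ij}^3$ over unit matrices with zero margins. This limit is positive, because the cubic form does not vanish at the outer product of two vectors of the form $(2,-1,-1,0,\ldots,0)$. By symmetry, $\Psi_n(h)\ge1+h^2EQ^2/72$. Lemma 2(a), with a small fixed $h$, shows that uniform convergence fails again. □

*Proof of Corollary 1.* The null distribution function of $P_k$ is $F(v)=v\,\mathcal R_n\{S_d^{-1}(v)\}$.

(i) Let $\alpha'$ be either of the two levels. We have $S_d(d+2\sqrt{ds}+2s)\le e^{-s}$ for $s>0$ (Laurent and Massart, 2000). So (3.2) and Theorems 2 and 3(i), applied along subsequences, give $F(v)/v\to1$ uniformly on $[\alpha'/p,1]$.

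Let $m_k\ge1$ be the number of selections when $P_k$ is replaced by zero. Under (C3), a null $P_k$ is independent of the other p-values, because (2.1) holds conditionally on the response and the other predictors. The usual leave-one-out identity is
$$
\mathrm{FDR}=\sum_{k\in\mathbb H_0}E\{F(\alpha m_k/p)/m_k\},\tag{A.18}
$$
which proves the first claim.

Under arbitrary dependence, the argument of Benjamini and Yekutieli (2001) bounds the contribution of each null predictor by
$$
\sum_{l=1}^p\frac{F(\alpha'l/p)-F\{\alpha'(l-1)/p\}}l=\sum_{l<p}\frac{F(\alpha'l/p)}{l(l+1)}+\frac{F(\alpha')}p=\{1+o(1)\}\frac{\alpha'}p\sum_{l=1}^p\frac1l.
$$
This proves the second claim.

(ii) Here $\log p\to\infty$ and $\log p=o(d)$. Hence $S_d^{-1}(v/p)-d\sim2\sqrt{d\log p}$ for fixed $v>0$. By Theorem 2, $pF(v/p)\to\Theta v$, where $\Theta=\exp(2\varrho^{3/2}/3)$. The points $pP_k$ therefore converge to a Poisson process of rate $\Theta$.

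Since all predictors are null, the FDR is the probability of making a selection. Its lower limit is at least the probability that, for some integer $l\ge1$, the Poisson process has at least $l$ points in $[0,\alpha l]$. By the ballot theorem (Takács, 1967), this probability is $\min(1,\alpha\Theta)$. The matching upper bound follows from (A.18), (3.1) and $\mathrm{FDR}\le1$. □
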